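# Adding All Most Violated Blossom Inequalities Can Take $2^{\Omega(\sqrt n)}$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Linear Programming (LP) relaxation of minimum weight perfect matching is not tight, one can solve a sequence of tighter LPs. The classical cutting-plane method adds the blossom inequalities of the odd components of the current solution. If there are none, it adds a most violated blossom inequality, found by the Padberg–Rao procedure. We construct graphs with $n$ vertices and integer weights of size $O(n^2)$ on which this method needs $2^{\Omega(\sqrt n)}$ rounds, each with a unique LP optimum.

The same graphs defeat every rule that adds only most violated inequalities, includes those of all odd components, and keeps each inequality at least until it has been slack in two consecutive rounds. The rule may know the weights, remember the entire run, and add all most violated inequalities at once. Neither of the first two conditions can be omitted: if LP optima are unique, omitting either one allows a run of at most $n/2$ rounds on every graph with a perfect matching.

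## 1 Introduction

LP relaxations underlie much of what is known about max-product Belief Propagation (BP) on graphs with loops. For matching and several related problems, BP finds the optimum when the natural relaxation has a unique and integral solution [14, 17]. When there is an integrality gap, a natural remedy is to inspect the fractional solution, strengthen the model and solve again [1, 2]. The main question is then how many rounds are needed.

Minimum weight perfect matching is the basic test case. Edmonds' blossom inequalities close the gap [7], and Padberg and Rao showed how to find a most violated one in polynomial time [13]. The resulting cutting-plane method is discussed by Lovász and Plummer [11] and converges quickly in the experiments of Grötschel and Holland [8]. Implementations look first for odd components of the support, which give most violated inequalities at almost no cost.

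Polynomial bounds are known for more carefully designed schemes. Chandrasekaran, Végh and Vempala [4] obtain $O(n\log n)$ rounds by using dual solutions to decide which inequalities to keep; see also [3, 5]. Ahn, Park, Chertkov and Shin [1] contract and expand blossoms, and obtain $O(n^2)$ LPs that are designed to be solved by BP. Both schemes keep the intermediate solutions half-integral, and both discard blossoms along the way. They leave open whether it would suffice to keep adding the most violated inequalities.

**Contribution.** We show that it does not suffice. Call a run *greedy* if it adds only most violated inequalities, includes those of all odd components, and removes an inequality only after two consecutive slack rounds. We construct instances on which every greedy run has $2^{\Omega(\sqrt n)}$ rounds. Three features of the result are worth noting.

- All greedy runs pass through the same LP optima, and these optima are unique. The bound therefore does not depend on how the LP solver or the Padberg–Rao procedure breaks ties.
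- The rule has no limit on its information, its memory or the number of inequalities it adds. In particular, it may add all most violated inequalities in every round.
- The weights are $O(n^2)$, so the number of rounds is not even pseudo-polynomial.

The proof uses the first three rounds to make the method install a system of linear equations in its own LP. Each equation comes from two overlapping 5-cycles and one larger odd set. From the fourth round on, the equations force the LP optimum to run a binary counter. The first 5-cycle is covered three times in the second round, which is the kind of event that triggers an expansion in [1]. A greedy run keeps its inequality, and this is what makes the construction possible.

Binary counters have been used for lower bounds since Klee and Minty [9]. The idea of encoding linear equations in a combinatorial relaxation follows Průša and Werner [15]. Exponential examples for Kelley's cutting-plane method are known for general convex functions [12]. Rothvoss [16] proved that no single LP of subexponential size describes the matching polytope. His theorem does not bound the number of rounds, since fewer than $n/2$ blossom inequalities suffice for any one weight vector.

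**Organization.** Section 2 defines the method. Section 3 states the results and describes the instances, and Section 4 proves the lower bound. The remaining proofs are in the appendix.

## 2 Preliminaries

### 2.1 Minimum weight perfect matching

Let $G=(V,E)$ be a graph on $n$ vertices that has a perfect matching, and let $w\in\mathbb R^E$. Write $\delta(S)$ for the set of edges with exactly one end in $S$. For a vector $x$ and a set $D$ of its coordinates, write $x(D)$ for the sum of these coordinates. A *fractional perfect matching* is a vector $x\ge0$ with $x(\delta(v))=1$ for all $v\in V$. For a family $\mathcal F$ of odd vertex sets, $\mathrm{LP}(\mathcal F)$ is

$$
\begin{aligned}
\text{minimize}\quad & w\cdot x\\
\text{subject to}\quad & x\text{ is a fractional perfect matching},\\
& x(\delta(S))\ge1,\quad\forall S\in\mathcal F .
\end{aligned}
$$

The last constraints are the *blossom inequalities*. We identify an odd set with its inequality, which is also the inequality of its complement.

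An odd set $S$ is *violated*, *tight* or *slack* at $x$ if $x(\delta(S))$ is less than, equal to or greater than $1$, respectively. A violated set is *most violated* if it minimizes $x(\delta(S))$ among all odd sets. An *odd component* of $x$ is a component of the graph $(V,\{e:x_e>0\})$ with an odd number of vertices. Its cut has value $0$, so it is most violated.

### 2.2 The cutting-plane method

The method starts with $\mathcal F=\emptyset$. In each *round* it computes an optimal vertex $x$ of $\mathrm{LP}(\mathcal F)$. It stops if $x$ is integral. Otherwise it adds at least one violated set to $\mathcal F$, and it may remove other sets.

**Definition 1.** A run of the method is *greedy* if the following hold in every round.

- **G1.** Every added set is most violated.
- **G2.** Every odd component is added.
- **G3.** A set is removed only if it was slack in both this round and the preceding one.

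A run that never removes a set satisfies G3. Subject to G1–G3, all choices are arbitrary.

## 3 Main result: a lower bound for all greedy runs

**Theorem 1.** For every integer $k\ge2$ there is a graph with $n=\Theta(k^2)$ vertices, a perfect matching, and nonnegative integer weights of size $O(k^4)$, on which every greedy run has more than $2^k+3$ rounds. In each of the first $2^k+3$ rounds, the LP optimum is unique and does not depend on the run.

The next theorem shows that G1 and G2 are both needed.

**Theorem 2.** Suppose that $\mathrm{LP}(\mathcal F)$ has a unique optimum for every $\mathcal F$.

(a) The run that adds all violated sets in each round and removes none stops within $n/2$ rounds.

(b) Some run that adds one most violated set in each round and removes none stops within $n/2$ rounds.

Part (a) is the observation behind Clarkson's algorithm [6]. The run in part (b) is chosen using an optimal dual solution of the full problem. Both parts are proved in Appendix C.

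The hypothesis of Theorem 2 holds almost surely after adding continuous random noise to the weights. Sufficiently small noise preserves the finitely many unique optima in Theorem 1. Hence the lower bound and both upper bounds can hold on the same instance.

### 3.1 A binary counter

Put $[k]=\{1,\dots,k\}$ and $\bar J=[k]\setminus J$. Write $J\prec I$ if $\sum_{i\in J}2^i<\sum_{i\in I}2^i$. Set

$$
m=4k^2,\qquad \varepsilon=\frac1{12m},\qquad c_i=2^{i-k},\qquad
r(\nu)=\frac{3}{64\nu}+\frac{\nu}{96k^2}.
$$

The function $r$ is decreasing on $[1,k]$, and on that interval

$$
\varepsilon<r(\nu)<\tfrac1{16}. \tag{1}
$$

For each proper subset $J$ of $[k]$, consider the following constraint on $t\in\mathbb R^k$:

$$
t(\bar J)\ge r(|\bar J|). \tag{2}
$$

For $p\in I\subseteq[k]$, let

$$
J_p(I)=\{i\in I:i>p\}\cup\{1,\dots,p-1\},
$$

and note that $J_p(I)\prec I$. Define $t^I\in\mathbb R^k$ by $t^I_p=r(k-|J_p(I)|)$ for $p\in I$, and $t^I_i=0$ for $i\notin I$.

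**Lemma 3.** The vector $t^I$ satisfies (2) for every $J\prec I$, with equality for each $J=J_p(I)$. Moreover, if $\beta\ge0$ and a vector $t\ge0$ satisfies (2) up to an additive error $\beta$ for each $J=J_p(I)$, then

$$
c\cdot t\ \ge\ c\cdot t^I-2\beta .
$$

If $\beta=0$, equality holds only for $t=t^I$.

The proof is in Appendix A. The graph below is built so that every most violated set at the point representing $t^I$ imposes constraint (2) for $J=I$.

### 3.2 Construction of the instance

An *open wire* is a path of odd length whose edges are alternately *wire edges* and *pair edges*, beginning and ending with a wire edge. A *closed wire* is an even cycle with the same alternation. The two ends of a pair edge form a *pair*. A wire *carries flow* $\xi$ if its wire edges have value $\xi$ and its pair edges have value $1-\xi$. We use the same letter for a wire and its flow. The pairs of every wire consist of new vertices, and their number is fixed in Step C.

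**A. Switches.** Take a cycle $L$ of length $2m+1$ and a triangle $R$ with a distinguished vertex $\rho$. Choose $m$ disjoint edges $\ell_Q\ell'_Q$ of $L$, indexed by the triples $Q\in[k]\times[k]\times[4]$. For each $Q$, add:

- two new vertices $q_Q,q'_Q$ and an edge between them, called the *switch* $Q$;
- the *return edge* $q'_Q\ell'_Q$;
- open wires $u_Q$ from $\ell_Q$ to $q_Q$, $v_Q$ from $\rho$ to $q_Q$, and $v'_Q$ from $q'_Q$ to $\rho$.

Also add closed wires $z_1,\dots,z_k$. We abbreviate $u_{(i,i,1)}$ to $u_i$.

**B. Equations.** Fix one switch $Q_0$ and write $v=v_{Q_0}$. We want the flows to satisfy

$$
4m\,v=\tfrac13 \tag{3}
$$

and, with $z_0=0$,

$$
\begin{aligned}
v_Q&=v &&\text{for }Q\ne Q_0,\\
v'_Q&=2v &&\text{for all }Q,\\
2u_Q&=u_i+u_j &&\text{for }Q=(i,j,h)\ne(i,i,1),\\
2z_i&=z_{i-1}+u_i &&\text{for }i\in[k].
\end{aligned} \tag{4}
$$

Replace each equation $X=Y$ of (4) by the two equations $X+\sigma=\frac13$ and $Y+\sigma=\frac13$, where $\sigma$ is a new closed wire. Call these two equations *twins*. List (3) twice, and call its two copies twins as well.

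Each resulting equation $\pi$ has nonnegative integer coefficients and right-hand side $\frac13$. Let $N_\pi$ be the sum of its coefficients. Then $N_\pi=4m$ for the copies of (3), and $N_\pi\le3$ otherwise.

**C. Pins.** If the coefficients of a wire sum to $N$ over all equations, give it $2N+1$ pairs, numbered consecutively. Its $N$ even-numbered pairs are its *ports*. Assign each port to one equation, so that each equation receives as many ports of the wire as its coefficient of that wire.

For each equation $\pi$, build a *pin* as follows.

- Take a new path $a,b,c$, and join $a$ to $c$ by two new paths of length three. These seven vertices form the *hub*. Let $A^1_\pi$ and $A^2_\pi$ be the vertex sets of its two 5-cycles.
- Add $N_\pi+1$ edges, called *links*, that form a path from $a$ to $b$ together with the pair edges of the ports of $\pi$. Let $A^3_\pi$ consist of the hub and these ports. It has odd size.
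- Join $b$ to the corresponding vertex of the twin pin by an edge, called the *bridge* of both pins.

The graph built so far is the *core*.

**D. Delays.** For $s=3,2,1$, in this order, add *delay* $s$ as follows. Let $g_1,\dots,g_h$ be all vertices built so far that lie outside $\bigcup_\pi A^s_\pi$. Add new vertices $p_0,\dots,p_h$ and the odd cycle

$$
Z_s=p_0\,g_1\,p_1\,g_2\cdots g_h\,p_h\,p_0 .
$$

Join each $p_i$ by an edge, its *stem*, to one corner of its own new triangle.

Delay $s$ is *open* in a fractional perfect matching if all edges of $Z_s$ and of its triangles have value $\frac12$. It is *closed* if all its stems have value $1$. In a closed delay, each triangle edge opposite a stem also has value $1$, and all other edges of the delay have value $0$.

**E. Weights.** In each delay, the stems and the edge $p_hp_0$ have weight $1$, and the other edges have weight $0$.

For a vector $x$ and a pin $\pi$, use the following notation:

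- $d$ is the value of its bridge;
- $f_a$ and $f_b$ are the values of its links at $a$ and $b$;
- $f$ is the total value of its links;
- $\omega$ is the total value of the wire edges at its ports.

Put $\Lambda=4m+2$ and

$$
\varphi_\pi(x)=(3d+f_a+3f_b)+f+\Lambda(d+\omega).
$$

Fix a wire edge $e^*$ of $z_k$. The weights of the core edges are the coefficients of the linear function

$$
K\sum_\pi\varphi_\pi(x)+x_{e^*}. \tag{5}
$$

Here $K=Cm$, where $C$ is a large absolute integer constant chosen in Lemma 7.

This completes the construction. There are $O(m)$ equations, and $\sum_\pi N_\pi=O(m)$, so the core has $\Theta(k^2)$ vertices. Each delay multiplies the size by at most a constant. All weights are nonnegative integers of size $O(K\Lambda)=O(k^4)$.

To obtain a perfect matching, close all delays and take all bridges. Give flow $1$ to $u_{Q_0}$ and $v'_{Q_0}$, and flow $0$ to all other wires. The remaining vertices are covered by the other switches, a 6-cycle in each hub, and the paths $L-\ell_{Q_0}$ and $R-\rho$. Each of these has a perfect matching.

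### 3.3 The sequence of LP optima

For $s=1,2,3$, define a fractional perfect matching $x^s$ as follows. Delays with index less than $s$ are closed, and delay $s$ is open. This covers exactly the vertices outside $\bigcup_\pi A^s_\pi$. For $s=1,2$, give value $\frac12$ to the edges of each 5-cycle $A^s_\pi$. For $s=3$, use the first row of the table below in each pin, and give value $\frac34$ to the pair edges of its ports. All other edges have value $0$.

| | $ab$ | $bc$ | end edges of the two $a$–$c$ paths of length three | their middle edges | links | bridge |
|---|---|---|---|---|---|---|
| $x^3$ | $1/4$ | $1/2$ | $1/4$ | $3/4$ | $1/4$ | $0$ |
| $x[t]$ | $1/3$ | $1/3$ | $1/3$ | $2/3$ | $0$ | $1/3$ |

Next we define a vector $x[t]$ that depends affinely on $t\in\mathbb R^k$. Close all delays and use the second row of the table. For $Q=(i,j,h)$, put $\theta_Q=t_i+t_j$. Give value $\theta_Q$ to the return edge and value $1-2\varepsilon-\theta_Q$ to the switch edge, and use the flows

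$$
u_Q=\varepsilon+\theta_Q,\qquad v_Q=\varepsilon,\qquad v'_Q=2\varepsilon .
$$

The equations of Step B then determine the flows of the closed wires, and all those equations hold. In particular,

$$
z_k=(1-2^{-k})\varepsilon+c\cdot t. \tag{6}
$$

The wires contribute $3\varepsilon m=\frac14$ at $\rho$. Give value $\frac38$ to the two edges of $R$ at $\rho$, and $\frac58$ to the third edge.

On $L$, start with value $\frac12$ on every edge. For each $Q$, subtract $\theta_Q$ from $\ell_Q\ell'_Q$. Then add $-\varepsilon/2,+\varepsilon/2,\dots,-\varepsilon/2$ to the edges around the cycle, beginning and ending at $\ell_Q$. All degree equations now hold.

For $I\subseteq[k]$, put $x^I=x[t^I]$. By (1), we have $0\le\theta_Q<\frac18$. Thus every edge of $L$ has value at least $\frac12-\frac18-\frac1{24}=\frac13$. Both sides of every equation in (4) are positive and less than $\frac14+2\varepsilon<\frac13$. Hence every wire carries a flow strictly between $0$ and $\frac13$, and $x^I$ is a fractional perfect matching.

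We will show that every greedy run begins with

$$
x^1,\ x^2,\ x^3,\ \text{followed by all points }x^I\text{ in the order }\prec . \tag{7}
$$

## 4 Proof of Theorem 1

We first determine all most violated sets at the points $x^I$.

**Lemma 4.** The point $x^I$ has violated sets. If $S$ is most violated at $x^I$, then the core edges in $\delta(S)$, apart from links, are exactly the following:

- for each $Q=(i,j,h)$ with $i,j\notin I$, its return edge and one wire edge of $u_Q$;
- for every other $Q$, one wire edge of $v_Q$ and one wire edge of $v'_Q$.

Consequently, for every $t$ and with $\nu=|\bar I|$,

$$
x[t](\delta(S))=\frac14-\frac{\nu^2}{6k^2}+16\nu\,t(\bar I). \tag{8}
$$

*Proof.* Partition the vertices into the following blocks: $L$, $R$, the switches, the pairs of the wires, the unions of two twin hubs, and the edges of value $1$ in the delays. Each block is connected by edges of value at least $\frac13$. Only $L$ and $R$ have odd size.

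An odd set $S$ with cut value less than $\frac13$ is therefore a union of blocks, and it contains exactly one of $L$ and $R$. By taking the complement if necessary, assume that it contains $L$.

If the switch $Q$ lies in $S$, the wires $v_Q$ and $v'_Q$ are both cut, and they contribute at least $3\varepsilon$. Otherwise the wire $u_Q$ and the return edge are cut, and they contribute at least $\varepsilon+2\theta_Q$. Hence

$$
x^I(\delta(S))\ge\sum_Q\min\{3\varepsilon,\ \varepsilon+2\theta_Q\}.
$$

This bound is attained by placing each switch, with the pairs of its three wires, on its cheaper side, and leaving the other even blocks outside $S$. The bound is at most $3\varepsilon m=\frac14$, so it is the minimum over all odd sets.

If $i,j\notin I$, then $\theta_Q=0$, and placing $Q$ outside $S$ is strictly cheaper. Otherwise $\theta_Q>\varepsilon$ by (1), and placing $Q$ inside $S$ is strictly cheaper. All wires carry positive flow, so a minimizer cuts no further wire edge. This proves the description of $\delta(S)$.

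In $x[t]$, links have value $0$, and so do the delay edges in $\delta(S)$. There are $4\nu^2$ switches outside $S$, and their values $\theta_Q$ sum to $8\nu\,t(\bar I)$. The cut therefore has value $3\varepsilon m-8\varepsilon\nu^2+16\nu\,t(\bar I)$, which is (8). ∎

For $I\ne[k]$, the right-hand side of (8) equals $1+16\nu\,(t(\bar I)-r(\nu))$. Thus the blossom inequality of $S$, restricted to the points $x[t]$, is exactly constraint (2) for $J=I$.

Next we show that no permitted inequality cuts off a later point of the sequence.

**Lemma 5.** A set that is most violated at a point of (7) is not violated at any later point. Moreover, $A^s_\pi$ is tight at every point after $x^s$, except that $x^2(\delta(A^1_\pi))=3$.

*Proof.* We begin with the second statement. In $x^2$, two vertices of $A^1_\pi$ lie on $Z_2$ and contribute $2$ to the cut. The cycle $A^2_\pi$ contributes another $1$. The cut of either 5-cycle has value $4\cdot\frac14$ in $x^3$ and value $3\cdot\frac13$ in $x^I$. Finally,$$
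x^I(\delta(A^3_\pi))=d+\omega=\tfrac13+\tfrac23,
$$

because each port has two wire edges and equation $\pi$ holds.

Now let $S$ be most violated at $x^s$. Since $x^s$ has odd components, $S$ is a union of components of $x^s$. By taking the complement if necessary, assume that $S$ avoids $Z_s$. If $S$ contains a triangle of delay $s$, then its stem leaves $S$ and has value $1$ at all later points.

Otherwise $S$ consists of an odd number of the sets $A^s_\pi$, together with some two-vertex components of the closed delays. So $S$ contains some $A^s_\pi$ but not the corresponding set of the twin. Every edge leaving $A^s_\pi$ is the bridge, or ends on $Z_s$, or belongs to a cycle $Z_{s'}$ with $s'<s$. Edges of the first two kinds leave $S$, and edges of the third kind have value $0$ at all later points. Hence $x(\delta(S))\ge x(\delta(A^s_\pi))\ge1$ at every later point $x$.

For a set that is most violated at some $x^J$, the first statement follows from (8) and Lemma 3. ∎

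To prove optimality we need one identity. Let $x$ be a fractional perfect matching in which delays 1 and 2 are closed. Then no delay edge of positive value meets $A^3_\pi$, and so $x(\delta(A^3_\pi))=d+\omega$.

In the hub, the two end edges of each $a$–$c$ path of length three have equal values. Call these values $\alpha_1$ and $\alpha_2$ for the paths in $A^1_\pi$ and $A^2_\pi$, respectively. The degree equations at $a,b,c$ give

$$
2(\alpha_1+\alpha_2)=1+d+f_b-f_a .
$$

The cuts of $A^1_\pi$ and $A^2_\pi$ have values $d+f_a+f_b+2\alpha_2$ and $d+f_a+f_b+2\alpha_1$. Therefore

$$
x(\delta(A^1_\pi))+x(\delta(A^2_\pi))=1+3d+f_a+3f_b. \tag{9}
$$

If both blossom inequalities hold, then $3d+f_a+3f_b\ge1$. In the case of equality, both sets are tight, and $d,f_a,f_b$ determine all edges of the hub.

**Lemma 6.** Let $s\in\{1,2,3\}$. Suppose that, for every $s'<s$, the family $\mathcal F$ contains the triangles of delay $s'$ and all sets $A^{s'}_\pi$. If $x^s$ is feasible for $\mathrm{LP}(\mathcal F)$, then it is the unique optimum.

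*Proof.* Let $x$ be feasible. Once all delays of smaller index are closed, the only edge that can leave a triangle with positive value is its stem. By induction, the triangle inequalities close every delay $s'<s$. These delays have the same cost in $x$ and $x^s$. Delays of index greater than $s$ have nonnegative cost in $x$ and zero cost in $x^s$.

Consider delay $s$. Let $Y$ be the total value of its stems, and let $X$ be the total value of the edges of $Z_s$ other than $p_hp_0$. The degree equations at the $g_i$ give $X\le h$. Those at the $p_i$ give $X+2x_{p_hp_0}+Y=h+1$. The cost of this delay is thus

$$
x_{p_hp_0}+Y=\tfrac12\bigl(1+Y+(h-X)\bigr)\ge\tfrac12 .
$$

Equality means that no edge outside $Z_s$ has positive value at a vertex of $Z_s$. Since an odd cycle has a unique fractional perfect matching, this happens exactly when delay $s$ is open.

Suppose that $s\le2$. The core has nonnegative cost in $x$ and zero cost in $x^s$, so $x^s$ is optimal. In any optimum, delay $s$ is open and all bridges have value $0$. Only the 5-cycles $A^s_\pi$ remain, and hence $x=x^s$.

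Suppose that $s=3$. By the degree equations at the ports, any two links of a pin differ in value by at most $\omega$. By (9), each link therefore has value at least

$$
\frac{f_a+3f_b}{4}-\omega\ \ge\ \frac14-(d+\omega).
$$

It follows that

$$
\varphi_\pi(x)\ \ge\ 1+\frac{N_\pi+1}{4}+(\Lambda-N_\pi-1)(d+\omega)\ \ge\ \varphi_\pi(x^3)+d+\omega .
$$

Also $x_{e^*}\ge0=x^3_{e^*}$, so $x^3$ is optimal. In any optimum, delay 3 is open and $d=\omega=0$ in every pin. Equality in the bound then forces every link to have value $\frac14$, and (9) determines the hubs. Thus $x=x^3$. ∎

The remaining rounds are covered by the next lemma.

**Lemma 7.** The following holds if $C$ is a sufficiently large absolute constant. Let $I\subseteq[k]$. Suppose that $\mathcal F$ contains the triangles of all three delays, all sets $A^s_\pi$, and, for each $p\in I$, a set that is most violated at $x^{J_p(I)}$. If $x^I$ is feasible for $\mathrm{LP}(\mathcal F)$, then it is the unique optimum.

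*Proof.* Let $x$ be feasible. As in Lemma 6, all delays are closed. Define

$$
\eta=\sum_\pi\bigl(\varphi_\pi(x)-1-\Lambda\bigr)
=\sum_\pi\Bigl[(3d+f_a+3f_b-1)+f+\Lambda(d+\omega-1)\Bigr].
$$

All three terms in the bracket are nonnegative, and they vanish at $x^I$. Let $t_i\ge0$ be half the value of the return edge of the switch $(i,i,1)$. We use the following estimate, which is proved in Appendix B.

**Claim 8.** There is an absolute constant $C_0$ such that $|x_e-x[t]_e|\le C_0\eta$ for every wire edge and every return edge $e$. If $\eta=0$, then $x=x[t]$.

Let $S\in\mathcal F$ be most violated at $x^{J_p(I)}$. By Lemma 4, $\delta(S)$ contains $2m$ wire or return edges. Its other edges are links, whose total value in $x$ is at most $\eta$, and delay edges of value $0$. Hence

$$
x[t](\delta(S))\ \ge\ x(\delta(S))-(2mC_0+1)\eta\ \ge\ 1-(2mC_0+1)\eta .
$$

By (8), Lemma 3 applies with $\beta=(2mC_0+1)\eta$. Combining it with (5), (6) and Claim 8, we obtain

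$$
\begin{aligned}
w\cdot x-w\cdot x^I
&\ \ge\ K\eta+c\cdot t-c\cdot t^I-C_0\eta\\
&\ \ge\ (K-4mC_0-2-C_0)\,\eta .
\end{aligned}
$$

Choose $C>5C_0+2$. Then the last coefficient is positive, so $x^I$ is optimal. If $x$ is optimal too, then $\eta=0$ and $c\cdot t=c\cdot t^I$. Lemma 3 gives $t=t^I$, and Claim 8 gives $x=x^I$. ∎

We can now prove the theorem. Fix a greedy run, and assume inductively that its optima so far form an initial segment of (7). By G1, every set in the current family was most violated at one of these points. By Lemma 5, the next point of (7) is feasible. It remains to check that the family contains the sets required by Lemma 6 or Lemma 7.

- The triangles of delay $s$ and the sets $A^s_\pi$ are odd components of $x^s$, so G2 adds them in round $s$. The triangles are tight at all later points. By Lemma 5, each $A^s_\pi$ is slack at no more than one later point. Thus G3 keeps all these sets.
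- Suppose that the next point is $x^I$. Let $p\in I$ and $J=J_p(I)$. In the round with optimum $x^J$, the run added a most violated set $S$. Every $I'$ with $J\prec I'\prec I$ agrees with $I$ on $\{p,\dots,k\}$, so $J_p(I')=J$. By Lemma 3 and (8), $S$ is tight at $x^{I'}$. Thus G3 keeps $S$.

The next point of (7) is therefore the unique optimum, which completes the induction. The sequence has $2^k+3$ points, and none of them is integral. This proves Theorem 1. ∎

## 5 Conclusion

A cutting-plane method for matching that satisfies G1–G3 can need $2^{\Omega(\sqrt n)}$ rounds with weights $O(n^2)$, even if it adds every most violated blossom inequality. A polynomial method that starts from the degree relaxation must therefore sometimes add an inequality that is not most violated, skip an odd component, or remove an inequality earlier than G3 allows. The algorithm of [4] removes inequalities early, and the expansion step plays the same role in Blossom-BP [1].

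Theorem 1 does not cover implementations that also add less violated inequalities, such as all violated cuts of a Gomory–Hu tree. It also leaves open whether a rule that sees only the LP solutions, and not the weights, can choose one most violated inequality per round and finish in polynomially many rounds without removals.

## A Proof of Lemma 3

Write $J_p=J_p(I)$, so that

$$
\bar J_p=\{p\}\cup\{i>p:i\notin I\}.
$$

Then $t^I(\bar J_p)=t^I_p=r(|\bar J_p|)$, which is the claimed equality.

Given $J\prec I$, let $p$ be the largest index at which $J$ and $I$ differ. Then $p\in I$ and $\bar J\supseteq\bar J_p$. Since $r$ is decreasing,

$$
t^I(\bar J)\ge r(|\bar J_p|)\ge r(|\bar J|).
$$

For the second statement, use the identity

$$
c\cdot t=\sum_{p\in I}c_p\,t(\bar J_p)+\sum_{i\notin I}\Bigl(c_i-\sum_{p\in I,\;p<i}c_p\Bigr)t_i .
$$

The first sum is at least $c\cdot t^I-2\beta$, because $\sum_pc_p<2$. Every coefficient in the second sum is positive, so the inequality follows.

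If $\beta=0$ and equality holds, then $t_i=0$ for $i\notin I$. Moreover, $t_p=t(\bar J_p)=t^I_p$ for $p\in I$. ∎

## B Proof of Claim 8

All implicit constants in this proof are absolute. By the definition of $\eta$, the links have total value at most $\eta$, and every pin satisfies

$$
0\le3d+f_a+3f_b-1\le\eta,\qquad 0\le d+\omega-1\le\eta .
$$

Hence $|d-\frac13|\le\eta$ and $|\omega-\frac23|\le2\eta$.

Since the delays are closed, the two wire edges at a pair that is not a port have equal values. At a port, their values differ by at most the sum of the two incident links. Each link meets at most two ports. Therefore any two wire edges of one wire differ by at most $2\eta$.

Define the flow of a wire in $x$ to be the value of any one of its wire edges. Since each port has two wire edges, the estimate on $\omega$ shows that these flows satisfy equation $\pi$ with error at most $(2N_\pi+1)\eta$.

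Dividing (3) by $4m$ gives $v=\varepsilon+O(\eta)$. Subtracting twin equations shows that every equation of (4) holds with error $O(\eta)$. In particular,

$$
v_Q=\varepsilon+O(\eta),\qquad v'_Q=2\varepsilon+O(\eta).
$$

The degree equations at the two vertices of a switch now give

$$
u_Q=\varepsilon+x_{q'_Q\ell'_Q}+O(\eta). \tag{10}
$$

For $Q=(i,i,1)$, this says that $u_i=\varepsilon+2t_i+O(\eta)$. By (4), $u_Q=\varepsilon+\theta_Q+O(\eta)$ for every $Q$. By (10), the return edge of $Q$ then has value $\theta_Q+O(\eta)$.

The error in $z_i$ is at most half the error in $z_{i-1}$ plus $O(\eta)$, so it is $O(\eta)$ uniformly in $i$. Each flow $\sigma$ is determined up to $O(\eta)$ by either of its two equations. This proves the estimate.

If $\eta=0$, then $x$ and $x[t]$ agree on all delay edges, wire edges, return edges, links and bridges. They agree on the hubs by (9). The degree equations determine the pair edges, the switch edges, and the edges of the odd cycles $L$ and $R$. Hence $x=x[t]$. ∎

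## C Proof of Theorem 2

We use the output of Edmonds' algorithm [7, 10]. It consists of a perfect matching $M^*$, a laminar family $\mathcal L$ of at most $n/2-1$ odd sets, real numbers $y_v$ for $v\in V$, and numbers $y_S\ge0$ for $S\in\mathcal L$. These have the following properties.

- The reduced weights
$$
\bar w_{uv}=w_{uv}-y_u-y_v-\sum_{S\in\mathcal L:\,uv\in\delta(S)}y_S
$$
are nonnegative and vanish on $M^*$.
- The matching $M^*$ has exactly one edge in $\delta(S)$ for each $S\in\mathcal L$.
- After contracting the maximal members of $\mathcal L$ that are proper subsets of $S\in\mathcal L$, the set $S$ is spanned by an odd cycle of reduced weight zero.

By induction, for each $S\in\mathcal L$ and $v\in S$ there is a perfect matching $M_{S,v}$ of $S-v$ with reduced weight zero and the following property. For each $S'\in\mathcal L$ with $S'\subsetneq S$, it has one edge in $\delta(S')$ if $v\notin S'$, and none if $v\in S'$.

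Every fractional perfect matching satisfies

$$
w\cdot x=\sum_vy_v+\sum_{S\in\mathcal L}y_S\,x(\delta(S))+\bar w\cdot x. \tag{11}
$$

Thus an optimum of $\mathrm{LP}(\mathcal F)$ that violates no member of $\mathcal L$ costs at least as much as $M^*$. By uniqueness, it equals $M^*$. The run in (a) therefore adds a new member of $\mathcal L$ in every round except the last. This proves (a).

For (b), we maintain a family $\mathcal F\subseteq\mathcal L$ that is *downward closed*: if $S\in\mathcal F$, $S'\in\mathcal L$ and $S'\subseteq S$, then $S'\in\mathcal F$. Let $x$ be the optimum of $\mathrm{LP}(\mathcal F)$.

We first show that $x$ is half-integral, following the contraction argument of [4]. If $S\in\mathcal L$ is tight, *filling* $S$ means replacing the values inside $S$ by the convex combination of the matchings $M_{S,v}$ with coefficients $x(\delta(v)\cap\delta(S))$. Filling preserves the degrees, makes every member of $\mathcal L$ inside $S$ tight, and changes no other cut of $\mathcal L$.

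Fill the sets that are maximal among the tight members of $\mathcal F$. The result is feasible. By (11) and downward closure, it costs no more than $x$, so it equals $x$.

Now contract these sets. The image of $x$ is a vertex of the fractional perfect matching polytope of the contracted multigraph. Otherwise we could perturb it slightly in two opposite directions and fill the contracted sets. The members of $\mathcal F$ that are not contained in a contracted set are slack, so both resulting points would be feasible. Their midpoint would be $x$, contradicting uniqueness. Vertices of a fractional perfect matching polytope are half-integral, and hence so is $x$.

It follows that $x(\delta(S))=|S|-2\sum_{e\subseteq S}x_e$ is an integer for every $S$. Every violated set therefore has cut value $0$ and is most violated.

Suppose that $x$ is not integral, and let $S$ be a minimal violated member of $\mathcal L$. We claim that $\mathcal F\cup\{S\}$ is downward closed. If not, take $S'\in\mathcal L\setminus\mathcal F$ with $S'\subsetneq S$, and take $v\in S'$. Change $x$ inside $S$ as follows.

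- Match $S\setminus S'$ using $M_{S,v}$.
- Give value $\frac12$ to the edges of the spanning odd cycle of $S'$, and fill the maximal members of $\mathcal L$ that are proper subsets of $S'$.

Among the members of $\mathcal L$ inside $S$, those containing $S'$ now have cut value $0$, and all others are tight. By downward closure, no set containing $S'$ belongs to $\mathcal F$, so the new point is feasible. By (11) and the minimality of $S$, it costs no more than $x$. It differs from $x$ because $x(\delta(S'))\ge1$. This contradicts uniqueness and proves the claim.

We can therefore add $S$ and continue. After at most $|\mathcal L|\le n/2-1$ additions, the optimum is integral. This proves (b). ∎
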